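# Sharp Sample-Size Thresholds for Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many documents are needed to learn latent Dirichlet allocation (LDA) over a large vocabulary. Consider $n$ words, $K$ topics, documents of length $L$, and symmetric Dirichlet priors with parameter $\alpha$ for the topic proportions and $\eta$ for the topics. Let
$$D_{\rm KS}=\frac{K\eta\,(K\eta+1)(K\alpha+1)^2}{L(L-1)}\;n .$$
From $(1+\varepsilon)D_{\rm KS}$ documents, a polynomial-time algorithm detects the presence of topics and learns a predictor correlated with the topic proportions of unseen documents. From $(1-\varepsilon)D_{\rm KS}$ documents, both tasks are impossible when $K=2$, and low-degree tests fail for every $K$. We also identify a second threshold, smaller by the factor $(K\alpha+1)(K\eta+1)$. Below it, both tasks are impossible for every $K$. Above it, exhaustive search solves both once $K$ is large, with $K\alpha$ and $K\eta$ held fixed. All results hold for every document length $2\le L=o(\sqrt n)$.

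## 1 Introduction

Latent Dirichlet allocation [1, 2] is the standard generative model for collections of documents. Under non-degeneracy conditions, its topics can be learned in polynomial time from a large enough corpus [3, 4], and convergence rates are known [5, 6]. Much less is known about the point at which learning starts. Experiments on synthetic corpora show a phase in which topic-modeling algorithms find nothing [7]. To our knowledge, theory has located this phase only up to unspecified constants [8, 9], or in a Gaussian surrogate of the model [10].

We study this question for LDA itself. Three features separate it from the graph models for which sharp thresholds are available. (i) The word counts of a document are dependent. (ii) Both documents and words have continuous latent types, and the word frequencies are uneven and unknown. (iii) Documents may be long, in which case a corpus at the threshold contains only a vanishing fraction of the vocabulary.

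**Contributions.** 1) We give a polynomial-time algorithm that detects and learns above $D_{\rm KS}$, for every number of topics and all values of the hyperparameters (Theorem 1).

2) We prove that $D_{\rm KS}$ is the exact information-theoretic threshold for two topics (Theorem 2). For any number of topics, tests of degree up to a constant multiple of the number of documents fail below it (Theorem 3).

3) We determine the information-theoretic threshold in the limit of many topics (Theorem 4). It is a percolation threshold, which we obtain from a random-cluster representation of LDA.

**Notation.** $\mathrm{Dir}_r(c)$ is the Dirichlet law on $r$ coordinates with all parameters equal to $c$. We write $(x)_j$ and $x^{(j)}$ for falling and rising factorials. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$. For a probability vector $\theta\in\mathbb R^K$, let $\tilde\theta=\Pi\theta$, so that $\|\tilde\theta\|\le1$. Constants $c,C>0$ may depend on the fixed parameters but not on $n$, $L$ or the number of documents. "W.h.p." means with probability tending to one as $n\to\infty$.

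## 2 Models and Objectives

Fix $K\ge2$ and $\alpha,\eta>0$, all known to the learner, and set $a=K\alpha$ and $b=K\eta$. A corpus $X=(X_1,\dots,X_D)$ consists of $D$ documents. Each document has $L$ *tokens*, and token $i$ of document $d$ carries a word $X_{di}\in[n]$.

**Model I: LDA.** Draw topics $\beta_1,\dots,\beta_K\sim\mathrm{Dir}_n(\eta)$ and proportions $\theta_1,\dots,\theta_D\sim\mathrm{Dir}_K(\alpha)$ independently. Each token independently draws a topic $z_{di}\sim\theta_d$ and then a word $X_{di}\sim\beta_{z_{di}}$. We denote this law by $\mathbb P$.

**Model II: a single topic.** Draw $\nu\sim\mathrm{Dir}_n(b)$, and draw all words i.i.d. from $\nu$. We denote this law by $\mathbb Q$. The parameter $b$ gives the word frequencies the same limiting distribution as in Model I.

Throughout, $n\to\infty$, $2\le L=o(\sqrt n)$, and
$$m_n:=\frac{D\,L(L-1)}{n}\longrightarrow m\in(0,\infty).$$
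In this scaling, $L=o(\sqrt n)$ is equivalent to $D\to\infty$. The two critical values of $m$ are
$$m_{\rm KS}=b(b+1)(a+1)^2,\qquad m_{\rm perc}=b(a+1).$$

We consider two tasks.

*(i) Detection.* Test $\mathbb P$ against $\mathbb Q$ with both error probabilities tending to zero.

*(ii) Learning.* From a corpus drawn under $\mathbb P$, output a predictor $h:[n]^L\to[-1,1]$. Let $(\theta_0,X_0)$ be a fresh document generated from the same topics, and define
$$\mathrm{adv}(h)=\big\|\mathbb E[\,h(X_0)\,\tilde\theta_0\mid\beta,h\,]\big\|^2 .$$
An algorithm *learns* if $\liminf_n\mathbb E[\mathrm{adv}(h)]>0$.

Learning asks for a constant correlation with the topic proportions of new documents. When it is impossible, no set of words $W$ computed from the corpus can separate two topics. Indeed, taking $h(X_0)=\mathbb 1\{X_{01}\in W\}$ shows that $\beta_k(W)-\beta_l(W)\to0$ in probability.

## 3 Efficient Learning via Walks on Documents

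### 3.1 Algorithm and guarantee

Let $\omega=(b+1)/b$. We compare words through the centered kernel
$$\Gamma(x,y)=\mathbb 1\{x=y\}-\omega/n,$$
viewed as an $n\times n$ matrix. Document $d$ has count vector $c_d=\sum_ie_{X_{di}}$ and co-occurrence matrix $A_d=\sum_{i\ne j}e_{X_{di}}e_{X_{dj}}^\top$. Define
$$Y=\sum_{d_1,\dots,d_\ell}\operatorname{tr}\big(\Gamma A_{d_1}\cdots\Gamma A_{d_\ell}\big),\qquad
\varphi=\sum_{d_1,\dots,d_{\ell-2}}\Gamma A_{d_1}\cdots\Gamma A_{d_{\ell-2}}\,\Gamma c_1\in\mathbb R^n .$$
The first sum runs over distinct indices in $[D]$, and the second over distinct indices in $[D]\setminus\{1\}$.

We estimate these sums by color coding [16]. For a sum over $j$ distinct documents, give each eligible document an independent uniform color in $[j]$. Keep the terms whose documents have distinct colors, and multiply by $j^j/j!$.

Let $A^{(c)}$ be the sum of the $A_d$ of color $c$. The kept terms are summed by the recursion
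$$M_\emptyset=I,\qquad M_S=\sum_{c\in S}M_{S\setminus\{c\}}\,\Gamma A^{(c)}\quad(S\subseteq[j]).$$
Let $\widehat Y$ and $\widehat\varphi$ be averages over $\lceil De^\ell\rceil$ independent colorings. They can be computed in time $e^{O(\ell)}\mathrm{poly}(n)$.

> **Algorithm 1: Document Walks**
>
> **Input:** the corpus, $K$, $\alpha$, $\eta$, and a constant $M$.
> 1. Set $\kappa=m_n/m_{\rm perc}$ and $\ell=\lceil 2\log D/\log(m_n/m_{\rm KS})\rceil$.
> 2. Compute $\widehat Y$ and $\widehat\varphi$.
> 3. Declare Model I if and only if $\widehat Y\ge\kappa^\ell/2$.
> 4. Return $h(x_1,\dots,x_L)=\frac{D}{M\kappa^{\ell-1}}\sum_i\widehat\varphi(x_i)$, clipped to $[-1,1]$.

**Theorem 1.** *Let $m>m_{\rm KS}$, and let $M$ be a large enough constant. Then Algorithm 1 runs in polynomial time, achieves detection, and learns.*

The predictor is a clipped linear function of the word counts. The corpus has about $mn/(L-1)$ tokens. When $L\to\infty$, learning therefore succeeds although almost all words of the vocabulary have never been seen.

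### 3.2 Optimality for two topics

**Theorem 2.** *Let $K=2$ and $m<m_{\rm KS}$. Then every sequence of events whose $\mathbb Q$-probability tends to zero has $\mathbb P$-probability tending to zero. Neither detection nor learning is possible.*

For example, with two topics and uniform priors ($\alpha=\eta=1$), the threshold for both tasks is $54\,n/(L(L-1))$ documents.

### 3.3 Optimality among low-degree tests

A statistic has *degree at most $\Delta$* if it is a sum of functions that each depend on at most $\Delta$ tokens [15, 24]. This class contains all polynomials of degree $\Delta$ in the document–word counts. A statistic $f$ *separates* the models if $\mathbb E_{\mathbb P}f\neq\mathbb E_{\mathbb Q}f$ and both of its variances are $o\big((\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\big)$.

**Theorem 3.** *Let $K\ge2$ and $m<m_{\rm KS}$. There is $c>0$ such that no statistic of degree at most $cD$ separates the models.*

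By comparison, $Y$ has degree $O(\log D)$.

### 3.4 Elements of the proofs

*Step 1: Signal and noise along a walk.* Each document added to a walk multiplies the mean by $\kappa$. Each document along which two walks travel together multiplies their second moment by $m_n\omega$. The inequality $\kappa^2>m_n\omega$ is exactly $m_n>m_{\rm KS}$.

*Step 2: Intersections of two walks.* Two walks can meet in a document and share zero, one or two tokens there. We assign to each intersection pattern an integer $\chi$. The pattern costs a factor $D^{-\chi}$, uniformly in $L$, and there are only $\ell^{O(\chi)}$ patterns for each $\chi\ge1$ (Appendix B).

*Step 3: Revealing the word frequencies.* For the lower bounds, we couple the two models through a common $\nu$. Given $\nu$, Model II is a product measure, and second moments depend on the topics essentially through one $K\times K$ overlap matrix (Appendix C).

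## 4 Statistical Limits with Many Topics

For large $K$, the information-theoretic threshold lies below $m_{\rm KS}$. The next theorem identifies its limit.

**Theorem 4.** *Fix $a,b,m>0$, and let $\alpha=a/K$ and $\eta=b/K$.*

*(i) If $m<m_{\rm perc}$, then for every $K\ge2$, neither detection nor learning is possible.*

*(ii) If $m>m_{\rm perc}$, then there is $K_0=K_0(a,b,m)$ such that both are possible for every fixed $K\ge K_0$.*

The proof is in Appendix D. Integrating out the Dirichlet variables ties tokens together in two ways, and tied tokens share a topic. On average, a token is tied to $(L-1)/(a+1)$ others through its document and to about $DL/(nb)$ others through its word. The product of these numbers is $m_n/m_{\rm perc}$.

When this product is below one, the ties form small clusters whose topics are nearly independent. When it exceeds one, a topic produces a set of $\Theta(D/K)$ documents that use unusually few distinct words. Exhaustive search finds such a set.

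Theorems 1, 3 and 4 together show that low-degree tests need more documents than unrestricted procedures. The ratio tends to $(a+1)(b+1)$ as $K\to\infty$.

## 5 Related Work

**Topic models.** The closest sample-size results are those of Huang, Kakade, Kong and Valiant [8] and of Jain and Orlitsky [9]. For fixed rank and accuracy, they show that $\Theta(n)$ word pairs are necessary and sufficient to learn a low-rank co-occurrence matrix. They do not identify the constant or its dependence on the document length. The works [5, 6] concern consistent estimation. Ghorbani, Javadi and Montanari [10] study thresholds for Dirichlet proportions when the topics and the observations are Gaussian.

**Block models.** The value $m_{\rm KS}$ is a Kesten–Stigum bound. For the stochastic block model, this bound was predicted in [11] and proved sharp for two symmetric communities in [12–14]. Algorithms reach it in degree-corrected [17], bipartite [18], inhomogeneous [19] and hypergraph [21] models, and in planted constraint satisfaction problems [20]. These results assume independent edges, or independent hyperedges of bounded size.

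Hopkins and Steurer [15] reach the bound in the mixed-membership block model. For $L\to\infty$, the graph that joins documents sharing a word resembles their model, and their formula then predicts $m_{\rm KS}$. We take from them the use of self-avoiding walks, which goes back to [14], together with color coding. Our analysis adds a treatment of dependent word counts that is uniform in $L$.

**Lower bounds and many communities.** The proof of Theorem 2 uses conditional second moments and sub-Gaussian overlaps, as in [22, 23]. Crossing the Kesten–Stigum bound by exhaustive search is known for block models [22, 25]. Chin, Mossel, Sohn and Wein [26] determine the information-theoretic threshold up to a constant when the number of communities diverges. The representation behind Theorem 4 combines the Pólya urn [27] with the idea of the Edwards–Sokal coupling [28].

## 6 Conclusion and Perspectives

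We have located the information-theoretic threshold of LDA for two topics and in the limit of many topics, and the low-degree detection threshold for every number of topics. Several questions remain.

- For fixed $K\ge3$, we only place the information-theoretic threshold in $[m_{\rm perc},m_{\rm KS}]$.
- Theorem 3 concerns a restricted class of tests. It does not prove hardness for all polynomial-time algorithms.
- Our learning guarantee is a positive expected advantage, and we do not determine the best achievable one.
- Asymmetric priors and power-law word frequencies are not covered.

## A Preliminaries

Write $\Lambda=L(L-1)$ and $T=DL$. We repeatedly use $L\sqrt D=O(\sqrt n)$, $T=O(n)$, and $\mathrm{Cov}(\theta_d)=\Pi/(K(a+1))$.

### A.1 Learning and pair correlations

Let $\rho_D=\mathbb E\big|\mathbb E[\langle\tilde\theta_1,\tilde\theta_2\rangle\mid X_1,\dots,X_D]\big|$.

**Lemma 5.** *Every learner satisfies*
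$$\big(\mathbb E[h(X_0)\langle\tilde\theta_0,\tilde\theta_1\rangle]\big)^2\le\mathbb E[\mathrm{adv}(h)]\le\rho_{D+2},$$
*and the first inequality also holds conditionally on $\beta$. Some learner has $\mathbb E[\mathrm{adv}(h)]\ge\rho_D^2$.*

*Proof.* Given $(\beta,h)$, the fresh document is independent of $\theta_1$. Cauchy–Schwarz gives the first inequality.

With two fresh documents $(\theta',X')$ and $(\theta'',X'')$, we have $\mathbb E[\mathrm{adv}(h)]=\mathbb E[h(X')h(X'')\langle\tilde\theta',\tilde\theta''\rangle]$. Conditioning on all $D+2$ documents and on the learner's randomness gives the second inequality.

Finally, let $h(X_0)$ be the sign of $\mathbb E[\langle\tilde\theta_0,\tilde\theta_1\rangle\mid X_0,\dots,X_D]$. The left side is then $\rho_{D+1}^2\ge\rho_D^2$. ∎

### A.2 Typical topics

We realize $\beta_k(x)=g_{kx}/\sum_yg_{ky}$, where the $g_{kx}$ are i.i.d. Gamma variables of shape $\eta$.

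**Lemma 6.** *W.h.p., for all $k,l\in[K]$ and all integers $j\ge1$,*
$$\Big|n\langle\beta_k,\beta_l\rangle-1-\frac{\mathbb 1\{k=l\}}{\eta}\Big|\le n^{-1/3},\qquad\sum_x\beta_k(x)^j\le(Cj)^jn^{1-j}.\tag{1}$$

*Proof.* Chebyshev's inequality gives the first bound, and also $\sum_yg_{ky}\ge n\eta/2$ w.h.p. The event $n^{-1}\sum_xg_{kx}^j>2^j\eta^{(j)}$ has probability at most $2^{-j}$ by Markov's inequality. For fixed $j$, its probability tends to zero by the law of large numbers. By dominated convergence, the sum of these probabilities over $j$ tends to zero. It remains to use $\eta^{(j)}\le(\eta+j)^j$. ∎

## B Walks on documents: proof of Theorem 1

We condition on topics satisfying (1), so the documents are i.i.d. The analysis of $Y$ also covers Model II: take one topic, $\eta=b$ and $\Pi=0$, and keep $\kappa$ and $\ell$ unchanged.

Let $\Sigma=\mathbb E[\theta\theta^\top]=\mathbf 1\mathbf 1^\top/K^2+\Pi/(K(a+1))$. For independent words $x\sim\beta_k$ and $y\sim\beta_l$, set
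$$H_{kl}=n\,\mathbb E[\Gamma(x,y)],\qquad G_{kl}=n\,\mathbb E[\Gamma(x,y)^2].$$
By (1), $H=\Pi/\eta+O(n^{-1/3})$ and $G=\mathbf 1\mathbf 1^\top+I/\eta+O(n^{-1/3})$. With $\zeta=m_{\rm KS}/m_n$, this gives
$$m_n\Sigma^{1/2}H\Sigma^{1/2}=\kappa\Pi+O(n^{-1/3}),\qquad m_n\|\Sigma^{1/2}G\Sigma^{1/2}\|=\zeta\kappa^2+O(n^{-1/3}).\tag{2}$$
Here $\zeta$ is bounded away from one, $\zeta^\ell\le D^{-2}$, and $\ell=\Theta(\log D)$. In particular, the running time is polynomial. The errors in (2) remain negligible in powers up to $\ell$.

### B.1 Diagrams

Let $F=c_0^\top\varphi$, where $c_0$ is the count vector of the fresh document. Expand $Y$ and $F$ over documents and token positions.

A term of $Y$ is a product of kernel values along a cycle with $\ell$ vertices. A term of $F$ is such a product along a path with $\ell$ vertices, whose ends carry documents $0$ and $1$. We call the vertices *slots*, the edges *links*, and the two ends of a link its *ports*. A term assigns distinct documents to its slots. Each port points to a token of its slot's document, and the ports of a slot point to distinct tokens.

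Consider a pair of terms, both from $Y$ or both from $F$. Its *diagram* records which slots carry the same document and which ports point to the same token. Slots carrying the same document are called *matched*. By exchangeability, the expected product of the two terms depends only on the diagram. The *weight* of a diagram is the absolute value of this expectation times the number of pairs with that diagram.

The pair has $N$ links, where $N=2\ell$ for $Y$ and $N=2\ell-2$ for $F$. These links form a multigraph on the tokens with maximum degree two, which we call the *token graph*. Along each of its cycles, the links alternate between the two terms. A link is

- *plain* if neither of its slots is matched;
- *doubled* if it lies on a cycle of length two in the token graph;
- *irregular* otherwise.

Let $q$ be the number of matched pairs of slots and $J$ the number of irregular links. Let $y$ be the number of cycles of the token graph, of which $y_2$ have length two. Set $\chi=q-y$.

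A plain link and a doubled link never share a slot. Deleting the irregular links therefore leaves at most $J+2$ *runs* of consecutive links, each entirely plain or entirely doubled. If $J=0$ and $q\ge1$, every link is doubled.

**Lemma 7.**

*(i) $J\le8\chi$ for $Y$, and $J\le8(\chi-1)$ for $F$.*

*(ii) Each diagram has weight at most $(J+2)^{C(J+1)}D^{-\chi}\kappa^N\zeta^{y_2}$.*

*(iii) At most $\ell^{C\chi}$ diagrams have a given $\chi\ge1$. For $F$, at most $q^C$ diagrams have $\chi=2$ and a given $q$.*

*Proof.* **Proof of (i).** The matched slots have $4q-\iota$ ports, where $\iota=0$ for $Y$ and $\iota=4$ for $F$. Of these, $P=4q-\iota-4y_2$ do not belong to doubled links. Every irregular link uses at least one of these $P$ ports. Every cycle of length greater than two uses at least eight. Hence
$$4\chi=\iota+P-4(y-y_2)\ge\iota+P/2\ge\iota+J/2 .$$

**Proof of (ii).** We first count the pairs of terms. There are at most $D^{N-q}$ choices of documents, since documents $0$ and $1$ are fixed in the case of $F$.

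Each cycle contains at least two shared tokens, so at most $2N-2y$ tokens are used. A document with $s$ used tokens offers $(L)_s$ choices of positions, and $(L)_s\le\Lambda^{s/2}$ for $s\ge2$. At most two documents have $s=1$, and $L\le\sqrt{2\Lambda}$. The number of pairs is thus at most
$$2D^{N-q}\Lambda^{N-y}.\tag{3}$$

Next, condition on the topics of the used tokens. The expectation factorizes over the components of the token graph. A plain link is a component and contributes $H_{kl}/n$. A cycle of length two contributes $G_{kl}/n$.

Every other component consists of $h\ge1$ irregular links. For such a component, use $|\Gamma(x,x')|\le\mathbb 1\{x=x'\}+\omega/n$ and expand. By Hölder's inequality and (1), any $j$ given tokens carry the same word with probability at most $(Cj)^jn^{1-j}$. The component therefore contributes at most $(h+1)^{Ch}n^{-h}$ if it is a path, and $n$ times as much if it is a cycle.

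Now average over the documents in the interior of the runs, treating a doubled run and its twin in the other term together. Each such document has exactly two used tokens. Their topics have joint law $\Sigma$, and the document appears in no factor outside the run.

A plain run of $h$ links thus gives an entry of $n^{-h}H(\Sigma H)^{h-1}$. By (2), this is at most $Cn^{-h}(\kappa/m_n)^h$ in absolute value. A doubled run of $h$ links and its twin give an entry of $n^{-h}G(\Sigma G)^{h-1}$, which is at most $Cn^{-h}(\zeta\kappa^2/m_n)^h$. A run that closes into a cycle gives a trace, with the same bounds.

There are $N-2y_2-J$ plain links, so the expectation is at most
$$(J+2)^{C(J+1)}\,n^{y-N}\,(\kappa/m_n)^{N-2y_2-J}\,(\zeta\kappa^2/m_n)^{y_2}$$
in absolute value. Multiply by (3) and use $\Lambda/n=m_n/D$. This gives the claim up to the factor $2m_n^{J-(y-y_2)}\kappa^{-J}\le C^{J+1}$, which we absorb.

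**Proof of (iii).** Specify the irregular links. For every slot that touches one or ends a path, also specify its partner, if any, and which of their ports coincide. When $J\geq1$, and always for $F$, every run starts at such a slot. If that slot is unmatched, the run is plain. Otherwise the run is doubled, and the partners and port coincidences propagate uniquely along it. These data therefore determine the diagram. For $Y$ with $J=0$, we have $\chi=0$. The first bound now follows from (i).

For $F$, suppose that the matched slots of one term form $r$ intervals. That term has $q-r$ links with both slots matched, and every cycle of the token graph uses one of them. Hence $r\le\chi$. Both ends are matched, so if $\chi=2$, all matched slots lie within distance $q$ of an end. Each of the boundedly many items specified above then has $O(q)$ choices. Since $q\ge2$, the second bound follows. ∎

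### B.2 Moments and conclusion

**Step 1: Second moments.** By Lemma 7 and $J\le2\ell$, the diagrams with a given $\chi\ge1$ have total weight at most $(\ell^C/D)^\chi\kappa^N$.

For $Y$, the diagram with $q=0$ has weight $O(\kappa^{2\ell})$ and contributes at most $(\mathbb EY)^2$ to $\mathbb EY^2$. The other diagrams with $\chi=0$ have all links doubled. There are at most $2\ell$ of them, each of weight $O(\kappa^{2\ell}\zeta^\ell)$. Hence
$$\operatorname{Var}(Y)=o(\kappa^{2\ell}).$$

For $F$, we always have $\chi\ge1$, and we distinguish three cases.

- If $\chi=1$, all links are doubled, and the weight is $O(D^{-1}\kappa^N\zeta^{\ell-1})$.
- If $\chi=2$, then $J\le8$ and so $y_2\ge q-4$. These diagrams have total weight at most $CD^{-2}\kappa^N\sum_qq^C\zeta^{q}$.
- The diagrams with $\chi\ge3$ have total weight $o(D^{-2}\kappa^N)$.

The total weight is therefore $O(D^{-2}\kappa^{2\ell-2})$, and this bounds $\mathbb EF^2$.

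**Step 2: Color coding.** One coloring keeps each term with the same probability $p\ge e^{-\ell}$, so it gives an unbiased estimate. It keeps a pair of terms with probability at most $p$. The second moment of the estimate is thus at most $e^\ell$ times the total weight.

After averaging, the mean squared error is at most $1/D$ times the total weight. The bounds of Step 1 therefore hold for $\widehat Y$ and for $\widehat F=c_0^\top\widehat\varphi$.

**Step 3: Detection.** By (2) and $\ell^2=o(D)$,
$$\mathbb E\widehat Y=(D)_\ell(\Lambda/n)^\ell\operatorname{tr}\big((\Sigma H)^\ell\big)=(\operatorname{tr}\Pi+o(1))\,\kappa^\ell .$$
Here $\operatorname{tr}\Pi$ equals $K-1$ in Model I and $0$ in Model II. Chebyshev's inequality shows that both error probabilities vanish.

**Step 4: Learning.** Let $s=D\widehat F/\kappa^{\ell-1}$. Then $\mathbb Es^2\le C$, and
$$\begin{aligned}\mathbb E[s\mid\theta_0,\theta_1]&=\frac{D\,(D-1)_{\ell-2}\,L^2\Lambda^{\ell-2}}{(n\kappa)^{\ell-1}}\;\theta_0^\top H(\Sigma H)^{\ell-2}\theta_1\\&=\frac{L}{L-1}\,K(a+1)\langle\tilde\theta_0,\tilde\theta_1\rangle+o(1).\end{aligned}$$
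Thus $\mathbb E[s\langle\tilde\theta_0,\tilde\theta_1\rangle]\ge c$. Since $|s-Mh(X_0)|\le s^2/M$, a large enough $M$ gives
$$\mathbb E[h(X_0)\langle\tilde\theta_0,\tilde\theta_1\rangle]\ge c/(2M).$$
Lemmas 5 and 6 complete the proof. ∎

## C Lower bounds at the Kesten–Stigum threshold

Set
$$\nu_x=\frac{\sum_kg_{kx}}{\sum_{k,y}g_{ky}},\qquad\psi_x=\frac{(g_{1x},\dots,g_{Kx})}{\sum_kg_{kx}} .$$
Then $\nu\sim\mathrm{Dir}_n(b)$, and the $\psi_x$ are i.i.d. $\mathrm{Dir}_K(\eta)$ and independent of $\nu$. Moreover, $n\|\nu\|^2\to\omega$ in probability. With $s=\sum_x\nu_x\psi_x$ and $S=\operatorname{diag}(s)$, we have $\beta_k(x)=\nu_x\psi_{xk}/s_k$.

Let $\mathbb Q_\nu$ be Model II given $\nu$. The likelihood ratio of Model I given $(\nu,\psi,\theta)$ with respect to $\mathbb Q_\nu$ is
$$\mathcal L_{\psi,\theta}=\prod_{d,i}\Big(1+\theta_d^\top S^{-1}(\psi_{X_{di}}-s)\Big).\tag{4}$$
Primes denote an independent copy of $(\psi,\theta)$ with the same $\nu$. Then
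$$\mathbb E_{\mathbb Q_\nu}[\mathcal L_{\psi,\theta}\mathcal L_{\psi',\theta'}]=\prod_d\big(1+\theta_d^\top S^{-1}RS'^{-1}\theta'_d\big)^L,\qquad R=\sum_x\nu_x(\psi_x-s)(\psi'_x-s')^\top .\tag{5}$$
Each factor in (5) is nonnegative.

### C.1 Proof of Theorem 2

Put $t_d=\theta_{d1}-\theta_{d2}$, $w_x=\psi_{x1}-\psi_{x2}$ and $\bar w=\sum_x\nu_xw_x$. The variables $t_d$ and $w_x$ are symmetric, with variances $v_a=1/(a+1)$ and $v_b=1/(b+1)$.

**Step 1: A moment inequality.** The even moments of $t=t_d$ satisfy
$$\mathbb Et^{2j}=\prod_{i<j}\frac{2i+1}{a+2i+1}\le(2j-1)!!\,v_a^j .$$
We claim that for all real $u$ and $y$,
$$\mathbb E\big[e^{ut}(1+yt)^L\big]\le\exp\big(v_a(u^2/2+L|uy|+\Lambda y^2/2)\big).\tag{6}$$
Expand the left side in powers of $t$. It can only increase if $u,y,t$ are replaced by $|u|,|y|$ and $Z\sim N(0,v_a)$. After a Gaussian shift, it becomes
$$e^{v_au^2/2}\,\mathbb E(1+v_a|uy|+|y|Z)^L .$$
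The binomial theorem and $\binom L{2j}(2j-1)!!\le(\Lambda/2)^j/j!$ give (6). In the same way, $\mathbb Ee^{uw_x}\le e^{v_bu^2/2}$.

**Step 2: Conditioning.** Choose $\delta>0$ with $(1+\delta)(1+2\delta)m<m_{\rm KS}$. For a constant $A$, let $\mathcal G$ be the event that
$$|\bar w|\le\frac A{\sqrt n},\quad\Big|\sum_dt_d\Big|\le A\sqrt D,\quad\sum_dt_d^2\le(1+\delta)v_aD,\quad\sum_x\nu_x^2w_x^2\le(1+\delta)\frac{v_b\omega}n .$$
Chebyshev's inequality and the law of large numbers give $\limsup_n\mathbb P(\mathcal G^c)=O(A^{-2})$.

A direct computation gives $\theta_d^\top S^{-1}(\psi_x-s)=(t_d-\bar w)(w_x-\bar w)/(1-\bar w^2)$. Hence (5) equals $\Phi=\prod_d(1+(t_d-\bar w)y_d)^L$, where
$$y_d=(t'_d-\bar w')\,r,\qquad r=\frac{r_0-\bar w\bar w'}{(1-\bar w^2)(1-\bar w'^2)},\qquad r_0=\sum_x\nu_xw_xw'_x .$$
We show that
$$\mathbb E\big[\mathbb 1_{\mathcal G}\mathbb 1_{\mathcal G'}\cosh\big(\langle t,t'\rangle/\sqrt D\big)\,\Phi\big]\le C_A .\tag{7}$$

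Since $\Phi\ge0$, we may drop the two conditions on $t$. Write
$$1+(t_d-\bar w)y_d=(1-\bar wy_d)(1+t_d\hat y_d),\qquad\hat y_d=(1+O(n^{-1/2}))\,y_d .$$
Average over $t$, using $1-\bar wy_d\le e^{-\bar wy_d}$ and (6) with $u=\pm t'_d/\sqrt D$. The result is at most the exponential of
$$-L\bar wr\sum_d(t'_d-\bar w')+\frac12+CL\sqrt D\,|r|+(1+o(1))\frac{\Lambda v_ar^2}2\sum_d(t'_d-\bar w')^2 .$$
The first term is $O(L\sqrt{D/n}+LD/n)=O(1)$. The third is $O(\sqrt n|r|)$, which is at most a constant plus an arbitrarily small multiple of $nr^2$. Also $nr^2\le nr_0^2+C_A$. For large $n$, the whole expression is therefore at most
$$C_A+\gamma r_0^2/2,\qquad\gamma=(1+2\delta)\,m\,v_a^2\,n .$$

Now drop the conditions on $w$. Given $\nu$ and $w'$ as in $\mathcal G'$, the variable $r_0$ is sub-Gaussian with variance proxy $\sigma^2=(1+\delta)v_b^2\omega/n$. Since $v_a^2v_b^2\omega=1/m_{\rm KS}$, the product $\gamma\sigma^2$ is a constant below one. Hence $\mathbb E_we^{\gamma r_0^2/2}\le(1-\gamma\sigma^2)^{-1/2}$, which proves (7).

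**Step 3: Consequences.** By Cauchy–Schwarz and (7), every event $\mathcal E$ determined by the corpus satisfies
$$\mathbb P(\mathcal E)\le\sqrt{C_A\,\mathbb Q(\mathcal E)}+\mathbb P(\mathcal G^c).$$
Letting $n\to\infty$ and then $A\to\infty$ proves the first assertion, which rules out detection.

Again by Cauchy–Schwarz and (7),
$$\mathbb E_{\mathbb P}\big\|\mathbb E[\mathbb 1_{\mathcal G}\,tt^\top\mid X,\nu]\big\|_F=\mathbb E_{\mathbb Q}\big\|\mathbb E_{\psi,\theta}[\mathbb 1_{\mathcal G}\mathcal L_{\psi,\theta}\,tt^\top]\big\|_F\le\big(\mathbb E[\mathbb 1_{\mathcal G}\mathbb 1_{\mathcal G'}\langle t,t'\rangle^2\Phi]\big)^{1/2}\le\sqrt{2C_AD}.$$
By exchangeability of the documents and Jensen's inequality,
$$(D-1)\,\mathbb E\big|\mathbb E[t_1t_2\mid X]\big|\le\mathbb E\big\|\mathbb E[tt^\top\mid X]\big\|_F\le\sqrt{2C_AD}+D\,\mathbb P(\mathcal G^c).$$
Since $\langle\tilde\theta_1,\tilde\theta_2\rangle=t_1t_2/2$, we get $\rho_D\to0$. The same holds with $D+2$ documents, and Lemma 5 rules out learning. ∎

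### C.2 Proof of Theorem 3

Let $\sigma^2=1/(K(b+1))$, so that $\mathrm{Cov}(\psi_x)=\sigma^2\Pi$. Fix a small $\delta>0$. Choose $A$ and $B$ so large that, for large $n$, the event
$$\mathcal G=\Big\{\|\tilde s\|\le\frac A{\sqrt n},\quad n\|\nu\|^2\le(1+\delta)\omega,\quad n\sum_{x:\,\nu_x>B/n}\nu_x^2\le\delta\sigma^4\Big\}$$
has probability at least $1/2$. Below, $C_0$ does not depend on $\delta$, $A$ or $B$.

Each factor of (4) is one plus a centered function of a single token. Hence the projection of $\mathbb E_{\psi,\theta}[\mathbb 1_{\mathcal G}\mathcal L_{\psi,\theta}]$ onto statistics of degree at most $\Delta$ has squared $L^2(\mathbb Q_\nu)$-norm
$$\mathbb E_{\psi,\psi'}\Big[\mathbb 1_{\mathcal G}\mathbb 1_{\mathcal G'}\sum_{j\le\Delta}\phi_j\Big],\tag{8}$$
where the coefficients $\phi_j$ are defined by
$$\Phi(z)=\sum_j\phi_jz^j=\big(\mathbb E_{\theta,\theta'}(1+zV)^L\big)^D,\qquad V=\theta_1^\top S^{-1}RS'^{-1}\theta_1' .$$

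**Step 1: Coefficients.** We have $R=\Pi R\Pi$. On $\mathcal G$, we also have $\Pi S^{-1}\theta_1=K\tilde\theta_1+O(n^{-1/2})$. On $\mathcal G\cap\mathcal G'$ and for large $n$, it follows that
$$|V|\le2K^2\|R\|_F,\qquad|\mathbb E_{\theta,\theta'}V|\le\frac{C\|R\|_F}n,\qquad\mathbb E_{\theta,\theta'}V^2=\Big(\frac{K^2}{(a+1)^2}+o(1)\Big)\|R\|_F^2 .$$
Let $U=\sqrt n\|R\|_F$, and take a complex $z$ with $|z|U\le\delta\sqrt D$. Then $L|zV|\le C_0\delta$. After enlarging $C_0$, the binomial theorem gives
$$|\mathbb E_{\theta,\theta'}(1+zV)^L|\le1+\frac Cn+(1+C_0\delta)\frac{\Lambda|z|^2}2\,\mathbb E_{\theta,\theta'}V^2 .$$
Consequently $|\Phi(z)|\le Ce^{\tau|z|^2U^2/2}$, where $\tau=(1+2C_0\delta)mK^2/(a+1)^2$. Cauchy's estimate on the circle $|z|=\sqrt{j/\tau}/U$ yields
$$|\phi_j|\le C(e\tau/j)^{j/2}U^j\qquad\text{for }1\le j\le\tau\delta^2D.\tag{9}$$
This bound is trivial when $U=0$.

**Step 2: Moments of the overlap.** Let $R_0=\sum_x\nu_x\tilde\psi_x\tilde\psi_x'^\top=R+\tilde s\tilde s'^\top$. For $\|W\|_F=1$, we can write $\langle W,R_0\rangle=\sum_x\nu_x\xi_x$. The $\xi_x$ are independent and centered, with $|\xi_x|\le1$ and variance at most $\sigma^4$.

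We have $\log\mathbb Ee^{y\xi_x}\le(1+\delta)\sigma^4y^2/2$ for $|y|\le\delta$, and $\log\mathbb Ee^{y\xi_x}\le y^2/2$ for all $y$. Use the first bound when $\nu_x\le B/n$ and the second otherwise. Then take a $\delta$-net of matrices $W$, and use $\|R-R_0\|_F\le A^2/n$. For $0\le t\le\delta\sqrt n/(2B)$, this gives
$$\mathbb E_{\psi,\psi'}[\mathbb 1_{\mathcal G}\mathbb 1_{\mathcal G'}e^{tU}]\le Ce^{\tau't^2/2},\qquad\tau'=(1+C_0\delta)\sigma^4\omega .$$
Apply $U^j\le(j/(et))^je^{tU}$ with $t=\sqrt{j/\tau'}$. For $1\le j\le cn$, we obtain
$$\mathbb E_{\psi,\psi'}[\mathbb 1_{\mathcal G}\mathbb 1_{\mathcal G'}U^j]\le C(j\tau'/e)^{j/2}.\tag{10}$$

**Step 3: Conclusion.** As $\delta\to0$, $\tau\tau'$ tends to $m/m_{\rm KS}<1$. Fix $\delta$ with $\tau\tau'<1$. For $\Delta\le cD$ with $c$ small, (9) and (10) bound (8) by $C\sum_j(\tau\tau')^{j/2}=O(1)$, uniformly in $\nu$. Every $f$ of degree at most $\Delta$ therefore satisfies
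$$\mathbb E_{\mathbb P}[f\,\mathbb 1_{\mathcal G}]\le C\,(\mathbb E_{\mathbb Q}f^2)^{1/2}.$$
Suppose $f$ separates the models, and normalize it so that $\mathbb E_{\mathbb Q}f=0$ and $\mathbb E_{\mathbb P}f=1$. The left side is at least $1/2-o(1)$, while the right side tends to zero. This is a contradiction. ∎

## D The percolation threshold: proof of Theorem 4

Let $N_k(S)$ be the number of tokens of topic $k$ in a set $S$ of documents. Given $(z,X)$, the $\theta_d$ are independent, and
$$\mathbb E[\tilde\theta_{dk}\mid z,X]=\frac{N_k(\{d\})-L/K}{a+L}.\tag{11}$$

### D.1 Proof of (i)

**Step 1: A random-cluster representation.** The Ewens$(c)$ law gives a partition $\mathcal P$ of $t$ items the probability
$$\frac{c^{|\mathcal P|}\prod_{B\in\mathcal P}(|B|-1)!}{c^{(t)}} .$$
Its restriction to a subset of the items is again Ewens$(c)$. In particular, $j$ given disjoint pairs lie within $j$ distinct blocks with probability $c^j/c^{(2j)}\le(c+1)^{-j}$.

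By the Pólya urn representation [27], i.i.d. draws from a $\mathrm{Dir}_r(c/r)$ vector can be generated by drawing an Ewens$(c)$ partition and giving its blocks independent uniform labels in $[r]$. Model I can therefore be generated as follows.

1. Partition the tokens of each document by Ewens$(a)$. Call the resulting partition of all tokens $\mathcal A$.
2. Give each block of $\mathcal A$ an independent uniform topic. Let $N_k$ be the number of tokens of topic $k$.
3. Partition the tokens of each topic by Ewens$(n\eta)$. Call the resulting partition $\mathcal B$.
4. Give each block of $\mathcal B$ an independent uniform word.

Model II is the same procedure with one topic and the same $a,b$. Call two tokens *tied* if they share a block of $\mathcal A$ or of $\mathcal B$. A *cluster* is a connected component of this relation.

**Step 2: Clusters are small.** Consider a shortest path of ties from a token $u$ to another token. Label a step $\mathcal A$ if its two tokens share a block of $\mathcal A$, and $\mathcal B$ otherwise. By minimality, the labels alternate, and non-consecutive tokens share no block.

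A path with $i$ steps labeled $\mathcal A$ and $j$ labeled $\mathcal B$ meets exactly $j+1$ blocks of $\mathcal A$, all with the same topic. A given labeled sequence of tokens is thus such a path with probability at most
$$(a+1)^{-i}\,K^{-j}\,(n\eta)^{-j}.$$
An $\mathcal A$-step has $L-1$ possible destinations, and a $\mathcal B$-step has at most $T$. Put $p_1=(L-1)/(a+1)$ and $p_2=T/(nb)$, so that $p_1p_2=m_n/m_{\rm perc}$ is bounded away from one. Summing over alternating label sequences, the cluster $\mathcal C_u$ of $u$ satisfies, in both models,
$$\mathbb E|\mathcal C_u|\le\frac{(1+p_1)(1+p_2)}{1-p_1p_2}=O(L).$$
Hence
$$\mathbb E\sum_{\mathcal C}|\mathcal C|^2=O(TL)=O(n).\tag{12}$$

**Step 3: Detection.** Let $k_0$ be the number of clusters. Summing over the topic assignments that are constant on clusters gives
$$\frac{\mathbb P(\mathcal A,\mathcal B)}{\mathbb Q(\mathcal A,\mathcal B)}=K^{\,T-|\mathcal A|-|\mathcal B|+k_0}\;\mathbb E_0[w(z)],\qquad w(z)=\frac{(nb)^{(T)}}{K^T\prod_k(n\eta)^{(N_k)}} .$$
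Under $\mathbb E_0$, the clusters receive independent uniform topics. The exponent of $K$ is the cycle rank of the bipartite multigraph whose vertices are the blocks and whose edges are the tokens. It is therefore nonnegative.

Let $\Psi(t)=\int_0^t\log(nb+s)\,ds$. Comparing sums with integrals, and then using $\Psi''\le1/(nb)$, we get
$$\log w(z)\ge\Psi(T)-\log\Big(1+\frac T{nb}\Big)-\frac1K\sum_k\Psi(KN_k)\ge-C-\frac1{2Knb}\sum_k(KN_k-T)^2 .$$
Moreover, $\mathbb E_0(KN_k-T)^2=(K-1)\sum_{\mathcal C}|\mathcal C|^2$. By Jensen's inequality, the likelihood ratio is at least $\exp(-C-C\sum_{\mathcal C}|\mathcal C|^2/n)$.

Given the two partitions, the corpus has the same law in both models. By (12) and Markov's inequality, for every event $\mathcal E$ and every $A>0$,
$$\mathbb Q(\mathcal E)\le e^{C+CA}\,\mathbb P(\mathcal E)+C/A .$$
Thus $\mathbb P(\mathcal E)\to0$ implies $\mathbb Q(\mathcal E)\to0$, which rules out detection.

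**Step 4: Learning.** Let $u$ and $v$ be tokens of documents $1$ and $2$. The corpus is independent of $z$ given $(\mathcal A,\mathcal B)$. By (11) and exchangeability,
$$\rho_D\le\mathbb E\big|\mathbb P(z_u=z_v\mid\mathcal A,\mathcal B)-1/K\big| .$$
By symmetry, $\mathbb P(v\in\mathcal C_u)\le\mathbb E|\mathcal C_u|/(T-L)\to0$.

Condition further on the topics of all clusters other than $\mathcal C_u$. Let $N_k^-$ count the tokens of topic $k$ in those clusters. Then $\mathcal C_u$ has topic $k$ with probability proportional to $1/(n\eta+N_k^-)^{(|\mathcal C_u|)}$. The logarithms of these $K$ numbers differ by at most
$$\frac{|\mathcal C_u|\,\max_{k,l}|N_k^--N_l^-|}{n\eta}.$$
In probability, $|\mathcal C_u|=O(L)$ and $\max_{k,l}|N_k-N_l|=O(L\sqrt D)=O(\sqrt n)$. The displayed quantity is therefore $O(L/\sqrt n)=o(1)$ in probability.

Hence the conditional law of $z_u$ is asymptotically uniform, and $\rho_D\to0$. The same holds with $D+2$ documents, so Lemma 5 rules out learning. ∎

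### D.2 Proof of (ii)

For a set $S$ of documents, let $r(S)$ be $L|S|$ minus the number of distinct words in $S$. Call $S$ *$\delta$-dense* if
$$\delta D/K\le|S|\le2D/K\qquad\text{and}\qquad r(S)\ge(1+\delta/3)|S| .$$

**Lemma 8.** *If $m>m_{\rm perc}$, there is $\delta\in(0,1)$, depending only on $a,b,m$, such that for every $K\ge2$ a $\delta$-dense set exists w.h.p. under $\mathbb P$.*

*Proof.* **Step 1: Truncation and Poissonization.** Choose $\xi\in(0,1/4)$ with $(1-2\xi)^3m>(1+\xi)m_{\rm perc}$. Set
$$B=\frac{2(b+2)}{b\xi},\qquad\gamma=\min\Big\{\frac\xi2,\frac\xi{Bb}\Big\}.$$
These constants do not depend on $K$. Write $\mu=\beta_1$ and $V=\{x:\mu(x)\le BK/n\}$.

By the law of large numbers, $n\sum_{x\in V}\mu(x)^2$ tends to $(1+1/\eta)\Pr(\mathrm{Gamma}(\eta+2)\le Bb)$. By Markov's inequality, the last probability is at least $1-\xi/2$. We may therefore condition on topics for which
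$$\sum_{x\in V}\mu(x)^2\ge(1-\xi)\frac K{nb}.\tag{13}$$
In particular, $\mu(V)\ge(1-\xi)/(Bb)>\gamma$.

Extend the corpus to an infinite i.i.d. sequence. Let $D_1$ be an independent Poisson variable of mean $(1-2\xi)D$. W.h.p. $D_1\le(1-\xi)D$. The first $D_1$ documents, with their topic assignments, form a Poisson process. Say that a document *holds* $x\in V$ if one of its tokens has topic $1$ and word $x$.

**Step 2: Exploration.** At each step, take a discovered word $x$ that has not been processed. If there is none, *restart* by discovering any new word $x\in V$. Process $x$ by revealing all unrevealed documents among the first $D_1$ that hold it, and discovering all words that they hold. Stop at the end of the first step at which the discovered words have $\mu$-mass at least $\gamma/L$.

Since $\mu(V)>\gamma$, the exploration stops. For large $n$, the total processed mass is at most $2\gamma/L$.

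Condition on the past at the start of a step. The unrevealed documents form the original Poisson process, restricted to documents that hold no processed word. Let $y\in V$ be undiscovered. Consider documents with exactly one token of topic $1$ for each of $x$ and $y$, and none for any processed word. Since $\mathbb E\theta_{d1}^2\ge1/(K(a+1))$, their intensity is at least
$$(1-2\xi)D\cdot\frac{\Lambda\,\mu(x)\mu(y)}{K(a+1)}\cdot(1-\xi).$$
This lower bound is $O(1/n)$, so $y$ is discovered with probability at least $1-o(1)$ times it.

By (13) and the choice of $\gamma$, the undiscovered words satisfy $\sum_y\mu(y)^2\ge(1-2\xi)K/(nb)$. For large $n$, the mass discovered through documents in this step thus has conditional mean at least $(1+\xi)\mu(x)$.

The number of documents revealed in the step is Poisson, with mean at most $DL\mu(x)/K=O(1)$. Each adds mass at most $LBK/n$. The discovered mass therefore has conditional second moment $O(L\mu(x)/n)$, and these moments sum to $O(1/n)$ over all steps.

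By the maximal inequality for martingales and $L=o(\sqrt n)$, the following holds w.h.p. Whenever mass $t$ has been processed, mass at least $(1+\xi)t-o(1/L)$ has been discovered. Just before a restart, the discovered and processed masses are equal, so $t=o(1/L)$.

Let $W$ be the set of words discovered from the last restart on, and $S_1$ the set of documents revealed from then on. W.h.p. the following three properties hold.

- We have $\mu(W)\ge\gamma/(2L)$, and every word of $W$ occurs in $S_1$.
- Each document of $S_1$ but the first shares a word with an earlier one, so $r(S_1)\ge|S_1|-1$.
- We have $|S_1|\le D/K$, because the total number of revealed documents is dominated by a Poisson variable of mean $2\gamma D/K$.

**Step 3: Sprinkling.** Given $D_1\le(1-\xi)D$, the last $\lfloor\xi D\rfloor$ documents of the corpus are independent of the exploration. Put $w=\gamma/(2L)$. Each of these documents has at least two tokens with words in $W$ with probability at least
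$$\binom L2\,\mathbb E[\theta_{d1}^2]\,w^2(1-w)^{L-2}\ge\frac{\gamma^2}{32K(a+1)} .$$
Set $\delta=\xi\gamma^2/(64(a+1))$. W.h.p. there is a set $S_2$ of $\lceil\delta D/K\rceil$ such documents. Each of them increases $r$ by at least two. Hence $S=S_1\cup S_2$ satisfies $r(S)\ge|S|+|S_2|-1$, and it is $\delta$-dense for large $n$. ∎

We now complete the proof of Theorem 4(ii), with $\delta$ as in Lemma 8.

**Dense sets are unbalanced.** Call $S$ *balanced* if $N_k(S)\le2L|S|/K$ for all $k$. Condition on $z$, integrate out the topics, and reveal the $N=L|S|$ words of a balanced set one at a time. A token of topic $k$ receives a new word with probability at least
$$\frac{\eta(n-N)}{n\eta+N_k(S)}.$$
It therefore repeats a word with probability at most $(1+2/b)N/n$. The same bound holds for every set $S$ under $\mathbb Q$.

Let $C_1=3m(1+2/b)$, which does not depend on $K$. For $|S|=s$, any integer $j\ge s$ and large $n$,
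$$\Pr(r(S)\ge j)\le\binom Nj\Big(\frac{(1+2/b)N}n\Big)^j\le\Big(\frac{eC_1s}D\Big)^j .$$
For $K\ge K_0(a,b,m)$, the probability that some balanced set is $\delta$-dense is thus at most
$$\sum_{\delta D/K\le s\le2D/K}\Big(\frac{eD}s\Big)^s\Big(\frac{eC_1s}D\Big)^{(1+\delta/3)s}\le\sum_{s\ge\delta D/K}2^{-s}\longrightarrow0 .$$
Likewise, w.h.p. no set is $\delta$-dense under $\mathbb Q$. By Lemma 8, searching for a $\delta$-dense set achieves detection.

**Learning.** Let $S$ be a $\delta$-dense set chosen as a function of the corpus, or the empty set if there is none. Under $\mathbb P$, w.h.p. $S$ is unbalanced and has at least $\delta D/K$ documents. By (11) and Jensen's inequality,
$$\mathbb E\Big\|\sum_{d\in S}\tilde\theta_d\Big\|^2\ge cD^2 .$$
Expanding the square and conditioning on the corpus bounds the left side by $D+D^2\rho_D$. Hence $\liminf_n\rho_D>0$, and Lemma 5 provides an algorithm that learns. ∎
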